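# Vertex Connectivity Is the Task Limit of Time-Invariant Diffusion LMS with One Message per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion LMS for clustered multitask networks pools the data of neighboring nodes that share a task. When tasks are scattered over the network, clusters break into pieces. We determine how many arbitrarily placed tasks can still be estimated with centralized accuracy as the step-size tends to zero, if each node broadcasts one parameter-sized vector per iteration. When the number of tasks $Q$ is at most the vertex connectivity $\kappa$, a diffusion recursion with centrally designed signed weights is asymptotically unbiased and comes arbitrarily close to the centralized mean-square deviation. When $Q>\kappa$ and there are at least $3Q$ nodes, some placement defeats every linear time-invariant strategy that converges in the mean as fast as LMS, whatever its memory. This converse holds already for white regressors and equal noise variances. Examples show unbounded gains over nonnegative regularization and over relaying.

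## 1. Introduction

Diffusion strategies let a connected network estimate a common parameter vector as accurately as a fusion center, to first order in the step-size [3]. Chen, Richard and Sayed [1] extended them to networks with $Q$ clusters and one task per cluster. Their algorithm averages within clusters and applies an $\ell_2$-regularizer between them. They proposed asymmetric regularization as a next step and developed it in [2].

The model of [1] speaks of connected clusters, but in its localization experiment every node picks a target at random. Nodes with the same task may then be separated by nodes with other tasks. The usual remedy embeds each cluster in a larger connected set, so that a relay transmits one vector for each task it carries [4], [5]; see also the forwarding scheme of [6]. Subspace-constrained diffusion [7] attains centralized accuracy with one vector per node, but it requires a sparse matrix whose powers converge to a prescribed projector. Such a matrix may not exist, in which case [7] suggests adding links.

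This paper finds the limit when neither links nor messages are added. With $N\ge 3Q$ nodes, linear time-invariant strategies that adapt as fast as LMS can approach the centralized small-step mean-square deviation (MSD), for every placement of $Q$ tasks, if and only if $Q\le\kappa$. By comparison, on any incomplete graph the recursions of [1], [2], with nonnegative coefficients and no measurement exchange, fail for some placement of two tasks. Signed asymmetric regularization alone reaches the limit $\kappa$ on chordal graphs, but not on all graphs.

Several tools are borrowed. Lemma 1 is a variant of known results on non-symmetric stress matrices [8], [9, Prop. 5.8] and their diagonal stabilization [10], [11]. Bounding the rank of a transfer matrix by a cut is standard in network coding and linear iterations [12], [13]. The contributions are the adaptive recursions, the MSD lower bounds and the exact threshold.

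**Notation.** $\mathcal N_k$ is the neighborhood of node $k$, including $k$. An $N\times N$ matrix is *local* if its $(k,\ell)$ entry vanishes for $\ell\notin\mathcal N_k$. For a node set $X$, $X^c$ is its complement and $\partial X$ is the set of nodes in $X^c$ with a neighbor in $X$. $M[X]$ and $M[X,Y]$ select the rows, or rows and columns, belonging to these nodes. We write $\bar M=M\otimes I_L$. Unmarked norms are Euclidean or spectral.

## 2. Network model and problem formulation

### 2.1 Clustered multitask network

Consider a connected undirected graph with $N$ nodes. Its vertex connectivity $\kappa$ is the least number of nodes whose removal disconnects it, or $N-1$ if it is complete. Node $k$ observes
$$d_k(n)=x_k^\top(n)\,w_k^\star+z_k(n),\qquad w_k^\star\in\mathbb R^L .$$
All regressors and noises are mutually independent and i.i.d. in time. The regressors have finite fourth moments and $E\{x_kx_k^\top\}=R_{x,k}>0$. The noises have zero mean and variances $\sigma_{z,k}^2>0$. The data are *uniform* if $R_{x,k}=I_L$ and $\sigma^2_{z,k}=\sigma^2$ for all $k$.

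A *placement* is a partition of the nodes into nonempty clusters $\mathcal C_1,\dots,\mathcal C_Q$, which need not be connected. The connected components of the clusters are called *pieces*. Let $U$ be the $N\times Q$ cluster indicator matrix, and let $P=U(U^\top U)^{-1}U^\top$. The stacked vector $w^\star$ is *admissible* if $w^\star=\bar U\theta$ for some $\theta$.

Write $e_k(n)=x_k(n)[d_k(n)-x_k^\top(n)w_k(n)]$. Without measurement exchange, which is the setting of both experiments in [1], the algorithm of [1] is
$$
\begin{aligned}
\psi_k(n+1)&=w_k(n)+\mu\, e_k(n)+\sum_{\ell\in\mathcal N_k\setminus\mathcal C(k)} r_{k\ell}\,[w_\ell(n)-w_k(n)],\\
w_k(n+1)&=\sum_{\ell\in\mathcal N_k\cap\mathcal C(k)}a_{\ell k}\,\psi_\ell(n+1).
\end{aligned}\tag{1}
$$
Here $\mathcal C(k)$ is the cluster of $k$, $A=[a_{\ell k}]$ is left-stochastic, and $r_{k\ell}=\mu\tau(\rho_{k\ell}+\rho_{\ell k})/2\ge0$. In [2], the $r_{k\ell}$ need not be symmetric.

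### 2.2 Problem formulation

Let $\zeta=\limsup_n \frac1N E\|w(n)-w^\star\|^2$. If each cluster had a fusion center running LMS on its averaged gradient, the MSD would be, to first order in $\mu$,
$$\zeta_c=\frac{\mu}{2N}\sum_{q=1}^Q\operatorname{tr}\Big[\Big(\sum_{k\in\mathcal C_q}R_{x,k}\Big)^{-1}\sum_{k\in\mathcal C_q}\sigma_{z,k}^2R_{x,k}\Big].\tag{2}$$

A *time-invariant strategy with $m$ messages* is any scheme of the following form.

- Node $k$ holds a state of arbitrary finite dimension. The state is initially zero and contains $w_k$.
- In each iteration, the node broadcasts at most $mL$ real numbers, in one or several rounds, and then updates its state.
- The broadcasts and the new state are fixed linear functions of the old state, of $e_k(n)$, and of the values received so far in that iteration.

The coefficients may depend on the graph, the placement and $\mu$, but not on $w^\star$. Recursion (1) is such a strategy with $m=2$.

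Any strategy can reduce its MSD by adapting more slowly, so speed must be fixed in a comparison. For uniform data, call a family of strategies indexed by $\mu$ *fast* if
$$\|E\,w(n)-w^\star\|\le\big[(1-\mu)^n+o(1)\big]\,\|w^\star\|\qquad(\mu\to0),\tag{3}$$
uniformly in $n$ and in admissible $w^\star$. This says that it converges in the mean no more slowly than stand-alone LMS. Define the normalized MSD
$$\gamma=\liminf_{\mu\to0}\frac{2N\zeta}{\mu L\sigma^2}.$$
It equals $N$ without cooperation and $Q$ for the benchmark (2).

A class of strategies *serves* a placement if, for uniform data and every $\varepsilon>0$, it contains a fast family with $\limsup_{\mu\to0}\zeta/\zeta_c\le1+\varepsilon$ for all admissible $w^\star$. The graph is fixed in all limits $\mu\to0$.

## 3. Distributed adaptive estimation algorithm

### 3.1 Coding the tasks over the network

Each node will broadcast one linear combination of all $Q$ task estimates, chosen so that any $Q$ nodes determine every task. The following lemma provides local iterations that maintain such a code. An $N\times Q$ matrix is *in general position* if every $Q$ of its rows are independent.

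**Lemma 1.** *Let $Q\le\kappa$. For a dense set of $V\in\mathbb R^{N\times Q}$, there exist a local matrix $S$ and a matrix $W$ in general position such that $V^\top W=I_Q$ and $S^n\to WV^\top$.*

*Proof.* **Step 1: minors of local matrices.** Let $J,J'$ be sets of $Q$ nodes. By Menger's theorem there are $Q$ disjoint paths from $J'$ to $J$, the nodes of $J\cap J'$ being trivial paths. Map each node outside $J$ to its successor on its path, or to itself if it lies on no path. This is a bijection $J^c\to J'^c$ that sends each $k$ into $\mathcal N_k$. Hence $\det H[J^c,J'^c]$ is a nonzero polynomial in the entries of a local matrix $H$. So is every principal minor of $H$.

**Step 2: prescribing the kernel.** Let $V$ be in general position and $Y\in\mathbb R^{N\times N}$. Define a local matrix $H(V,Y)$ whose $k$th row on $\mathcal N_k$ is the projection of $Y[k,\mathcal N_k]$ onto the orthogonal complement of the columns of $V[\mathcal N_k]$. Since $|\mathcal N_k|>Q$, these columns are independent and $H(V,Y)$ is rational in $(V,Y)$. It satisfies $H(V,Y)V=0$.

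Fix $J$. By Step 1 there is a local $H_0$, with zero rows on $J$, such that all minors $\det H_0[J^c,J'^c]$ and all principal minors within $J^c$ are nonzero. Its kernel has dimension $Q$, and no nonzero kernel vector vanishes on $Q$ nodes. A basis $V_0$ of the kernel is therefore in general position, and $H(V_0,H_0)=H_0$.

Since $J$ is arbitrary, every principal minor of $H(V,Y)$ of order at most $N-Q$ is a nonzero rational function. For a dense set of $V$, we can thus choose $Y$ so that none of them vanishes. The resulting $H$ has rank $N-Q$. Because each $H[J^c,J^c]$ is invertible, no nonzero vector of $\ker H^\top$ vanishes on $Q$ nodes.

**Step 3: stabilization, as in [11].** Let $\Lambda=\operatorname{diag}(\pm t,\pm t^2,\dots,\pm t^N)$. For $j\le N-Q$, the principal minors of order $j$ of $\Lambda H$ sum to $c_j\,t^{j(j+1)/2}(1+O(t))$, and the signs can be chosen to make all $c_j$ positive. Put $c_0=1$.

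Substitute $\lambda=t^jx$ in the characteristic polynomial. The terms of orders $j-1$ and $j$ dominate as $t\downarrow0$, which gives an eigenvalue $t^j(c_j/c_{j-1}+o(1))$. For small $t$, the matrix $\Lambda H$ therefore has $N-Q$ eigenvalues with positive real part. Its zero eigenvalue is then semisimple, since the kernel has dimension $Q$.

For small $\eta>0$, the powers of $S=I-\eta(\Lambda H)^\top$ converge to $WV^\top$, where $W$ is the basis of $\Lambda^{-1}\ker H^\top$ normalized by $V^\top W=I_Q$. By Step 2, $W$ is in general position. ∎

### 3.2 Stochastic approximation algorithm

Choose $V$ in Lemma 1 close to $U(U^\top U)^{-1}$. Changing the basis of its column space, we may assume $V^\top U=I_Q$. Each $W[\mathcal N_k]$ has rank $Q$, so we can find, row by row, a real local matrix $A^\top$ with
$$A^\top W=U.$$
The proposed strategy is
$$
\begin{aligned}
\psi_k(n+1)&=\sum_{\ell\in\mathcal N_k}s_{k\ell}\,\psi_\ell(n)+\mu\,x_k(n)\,[d_k(n)-x_k^\top(n)w_k(n)],\\
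w_k(n+1)&=\sum_{\ell\in\mathcal N_k}a_{\ell k}\,\psi_\ell(n+1).
\end{aligned}\tag{4}
$$
Only $\psi_k$ is broadcast, and each node stores the two neighborhood sums. Thus $m=1$.

Taking $S=A^\top$ would give ordinary adapt-then-combine diffusion. Here the two matrices have different roles: $S$ maintains the code, and $A$ decodes the task of each node. The matrix $V$ determines which tasks a node's gradient affects. Since $V$ is nearly the normalized cluster indicator, each gradient acts almost entirely on its own task.

## 4. Network performance analysis

**Theorem 1 (Stability and steady-state MSD).** *Assume the data model of Section 2.1 and $Q\le\kappa$. For every placement and every $\varepsilon>0$, the weights in (4) can be chosen independently of $\mu$ so that the following holds. For all sufficiently small $\mu$ and all admissible $w^\star$, the recursion is mean-square stable, $E\,w(n)\to w^\star$, and $\zeta\le(1+\varepsilon)\zeta_c$. For uniform data the family is fast.*

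*Proof.* Let $u(n)=\psi(n)-\bar W\theta$. Since $SW=W$ and $A^\top W=U$, we have $w(n)-w^\star=\bar A^\top u(n)$ and
$$u(n+1)=B(n)u(n)+\mu\operatorname{col}\{x_k(n)z_k(n)\},\qquad B(n)=\bar S-\mu\operatorname{diag}\{x_k(n)x_k^\top(n)\}\bar A^\top .$$
Put $\mathcal R=\operatorname{diag}\{R_{x,k}\}$ and $G=\operatorname{diag}\{\sigma_{z,k}^2R_{x,k}\}$. The second moment $\Sigma(n)$ of $u(n)$ satisfies exactly
$$\operatorname{vec}\Sigma(n+1)=F_\mu\operatorname{vec}\Sigma(n)+\mu^2\operatorname{vec}G,\qquad F_\mu=E\{B(n)\otimes B(n)\}.$$

Let $D=\bar V^\top\mathcal R\,\bar U$ and $D_2=D\otimes I+I\otimes D$. At $V=U(U^\top U)^{-1}$, the matrix $D$ is block diagonal, with the cluster averages of the $R_{x,k}$ as blocks. For nearby $V$, its eigenvalues therefore have positive real parts.

The powers of $F_0$ converge to the projector $(\bar W\otimes\bar W)(\bar V\otimes\bar V)^\top$. In a basis adapted to this projector,
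$$F_\mu=\begin{pmatrix}I-\mu D_2+O(\mu^2)&O(\mu)\\ O(\mu)&J_0+O(\mu)\end{pmatrix},$$
where $J_0$ has spectral radius below one. The diagonal blocks have disjoint spectra at $\mu=0$. A similarity $I+O(\mu)$ therefore removes the off-diagonal blocks and changes the diagonal ones by $O(\mu^2)$. Thus $F_\mu$ is stable for small $\mu$, and
$$\mu(I-F_\mu)^{-1}=(\bar W\otimes\bar W)D_2^{-1}(\bar V\otimes\bar V)^\top+O(\mu).$$
It follows that
$$N\zeta=\mu\operatorname{tr}(\bar U\,\Xi\,\bar U^\top)+O(\mu^2),\qquad D\,\Xi+\Xi D^\top=\bar V^\top G\bar V .$$
The leading term is continuous in $V$ and equals $N\zeta_c$ at $V=U(U^\top U)^{-1}$. Choosing first $V$ and then $\mu$ proves the MSD bound.

The same reduction applied to $E\,B(n)$ gives a block $I-\mu D+O(\mu^2)$ and a uniformly stable block. Hence $E\,u(n)\to0$. For uniform data, $D=I$ and $u(0)=-\bar W\theta$. Since $(1-\mu+C\mu^2)^n-(1-\mu)^n=O(\mu)$ uniformly in $n$,
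$$E\,w(n)-w^\star=-(1-\mu)^nw^\star+O(\mu)\|w^\star\| ,$$
which implies (3). ∎

For a node set $X$, let $q(X)$ be the number of clusters that meet $X$. Let $\pi_1(X)\ge\dots\ge\pi_Q(X)$ be the numbers $|\mathcal C_q\cap X|\,|\mathcal C_q\setminus X|/|\mathcal C_q|^2$ in decreasing order.

**Theorem 2 (Cut bounds).** *Assume uniform data. Every fast family of time-invariant strategies with $m$ messages satisfies, for every admissible $w^\star$ and every node set $X$,*
$$\gamma\ge Q+\sum_{i>m|\partial X|}\pi_i(X).\tag{5}$$
*For any disjoint node sets $X_1,\dots,X_p$, it also satisfies*
$$\gamma\ge2\sum_{i=1}^p\big[q(X_i)-m|\partial X_i|\big]-N.\tag{6}$$

*Proof.* **Step 1: impulse response.** Write $e_k(n)=y_k(n)-w_k(n)$, where $y_k(n)=w_k^\star+g_k(n)$ and
$$g_k(n)=x_k(n)z_k(n)+[x_k(n)x_k^\top(n)-I]\,[w_k^\star-w_k(n)].$$
The $g(n)$ are martingale differences with conditional covariance at least $\sigma^2I$. The strategy is a deterministic time-invariant system from $y$ to $w$, say $w(n)=\sum_{j=1}^nh(j)y(n-j)$. Consequently,
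$$E\,w(n)=\sum_{j\le n}h(j)w^\star,\qquad N\zeta\ge\sigma^2\sum_{j\ge1}\|h(j)\|_F^2.\tag{7}$$

We may assume $\gamma<\infty$ and work along a sequence $\mu\to0$ that realizes it. Define
$$\Phi_\mu=(2-\mu)\sum_{j\ge1}(1-\mu)^{j-1}h(j).$$
By (7) and the Cauchy–Schwarz inequality, the series converges and
$$\|\Phi_\mu\|_F^2\le 2N\zeta/(\mu\sigma^2).\tag{8}$$

**Step 2: speed.** Summation by parts gives
$$\Phi_\mu w^\star-(2-\mu)w^\star=(2-\mu)\mu\sum_{n\ge1}(1-\mu)^{n-1}[E\,w(n)-w^\star].$$
By (3), the right side has norm at most $(1+o(1))\|w^\star\|$.

**Step 3: rank.** The nodes of $X$ form a causal time-invariant system. Its only inputs are $y[X]$ and the at most $mL|\partial X|$ scalar sequences broadcast by $\partial X$. The formal power series $\sum_jh(j)[X,X^c]\,t^j$ thus factors through a matrix with $mL|\partial X|$ columns. Its larger minors vanish identically, and in particular at $t=1-\mu$.

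By (8), a subsequence of $\Phi_\mu$ converges. Its limit $\Phi$ satisfies
$$\|\Phi\|_F^2\le L\gamma,\qquad\|(\Phi-2I)\bar P\|\le1,\qquad\operatorname{rank}\Phi[X,X^c]\le mL|\partial X|\ \text{ for all }X.\tag{9}$$

**Step 4: proof of (5).** The second condition in (9) gives $\operatorname{tr}(\bar P\Phi)\ge QL$. Hence
$$\|\Phi\|_F^2\ge QL+\|\Phi-\bar P\|_F^2.$$
The nonzero squared singular values of $\bar P[X,X^c]$ are the nonzero $\pi_i(X)$, each repeated $L$ times. The Eckart–Young theorem and the rank condition give (5).

**Step 5: proof of (6).** Let $Z=(\Phi-2I)\bar U$, so that $\|Z\|_F^2\le NL$. Let $\Pi_i$ project onto the orthogonal complement of the range of $\Phi[X_i,X_i^c]$. Let $\Lambda_i$ be the diagonal matrix that normalizes the nonzero columns of $\bar U[X_i]$ and is zero elsewhere. Then $\|\Lambda_i\|\le1$, and $O_i=\bar U[X_i]\Lambda_i$ has $Lq(X_i)$ orthonormal columns, the others being zero. We have
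$$\Pi_i\,\Phi[X_i,X_i]\,O_i=2\Pi_iO_i+\Pi_iZ[X_i]\Lambda_i .$$
The projector $\Pi_i$ has corank at most $mL|\partial X_i|$. Using $\|2a+b\|^2\ge2\|a\|^2-\|b\|^2$, we obtain
$$\|\Phi[X_i,X_i]\|_F^2\ge2L\,[q(X_i)-m|\partial X_i|]-\|Z[X_i]\|_F^2.$$
Summing over $i$ proves (6). ∎

**Theorem 3 (Exact number of tasks).** *For a connected graph with $N\ge3Q$ nodes, the following are equivalent:*

1. *$Q\le\kappa$.*
2. *Recursion (4) serves every placement of $Q$ tasks.*
3. *Time-invariant strategies with one message serve every placement of $Q$ tasks.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Suppose $\kappa<Q$. The graph is then incomplete. Remove a separator of $\kappa$ nodes, and let $X$ be the union of all remaining components except a smallest one. Then
$$|\partial X|\le\kappa,\qquad |X^c|\ge\kappa+1,\qquad |X|\ge(N-\kappa)/2>Q.$$
Choose a placement in which every task occurs in $X$ and at least $\kappa+1$ tasks also occur outside $X$. Then $\pi_{\kappa+1}(X)\ge1/(2N)$. By (5), every fast family has $\gamma\ge Q+1/(2N)$, so statement 3 fails. ∎

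We next locate recursion (1) relative to this limit. We assume that the self-weights in its mean recursion are nonnegative, that is, $\mu+\sum_\ell r_{k\ell}\le1$. For uniform data, the stability condition of [1, Theorem 1] is the nearly identical $\mu/2+\sum_\ell r_{k\ell}<1$.

**Theorem 4 (Nonnegative weights).** *Assume uniform data and a placement with $Q'$ pieces. Every fast family of the form (1) with $r_{k\ell}\ge0$ and $\mu+\sum_\ell r_{k\ell}\le1$ has $\gamma\ge Q'$. The weights may be asymmetric and may depend on $\mu$.*

*Proof.* Let $T$ be the row-stochastic matrix with off-diagonal entries $r_{k\ell}/(1-\mu)$. Then
$$h(j)=\mu(1-\mu)^{j-1}A^\top(TA^\top)^{j-1}\otimes I_L.$$
Consider a random walk that alternates moves by $A^\top$ and by $T$, and stops with probability $\mu$ after each $A^\top$ move. The limit of $E\,w_k(n)$ is the expected task at the stopping node of the walk started from $k$. By (3), every such walk stops outside its starting cluster with probability at most some $\beta=o(1)$.

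The walk can leave its piece only by a $T$ move into another cluster. It then starts afresh and stops in that cluster with probability at least $1-\beta$. So it leaves its piece with probability at most $\beta/(1-\beta)$.

Here $\Phi_\mu$ is row-stochastic and entrywise at most $2\sum_jh(j)$. Each row thus has mass $1-o(1)$ on its own piece. If that piece has $p$ nodes, the row has squared norm at least $(1-o(1))/p$. Summing over rows and using (8) gives $\gamma\ge Q'$. ∎

Separate doubly stochastic diffusion on each piece attains this bound [3]. If two nonadjacent nodes form a cluster, then $Q'>Q$ and these weights do not serve the placement.

Finally, we ask whether asymmetric regularization can replace the decoding step if signs are allowed. Consider the spatially regularized LMS of [1] with real weights, which may depend on $\mu$:
$$w_k(n+1)=w_k(n)+\mu\,e_k(n)+\sum_{\ell\in\mathcal N_k}r_{k\ell}\,[w_\ell(n)-w_k(n)].\tag{10}$$

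**Theorem 5 (Signed asymmetric regularization).** *Assume uniform data.*

*(a) Suppose the nodes are covered by cliques of size at least $Q$, each clique after the first sharing at least $Q$ nodes with an earlier one. Then (10) serves every placement of $Q$ tasks.*

*(b) If no two neighbors share a task, every family of the form (10) satisfies*
$$\sup_{w^\star\text{ admissible}}\ \limsup_{\mu\to0}\frac{2N\zeta}{\mu L\sigma^2}\ge N.$$

In a chordal graph, adjacent cliques of a clique tree intersect in a separator, so (a) applies whenever $Q\le\kappa$. By (b), however, (10) fails for two tasks on a bipartite graph with $N>2$, no matter how large $\kappa$ is.

*Proof of (a).* **Step 1: perturbing the clusters.** Choose $R$ with $R\mathbf 1=0$ such that, for every set $J$ of $Q$ nodes, $R[J]$ induces an isomorphism from $\ker U[J]$ to $\mathbb R^Q/\operatorname{range}U[J]$. Each of these conditions is the nonvanishing of a polynomial, and each can be met because $\mathbf 1\notin\ker U[J]$. So they can be met together. By a Schur complement, $U_t=U+tR$ satisfies $\|U_t[J]^{-1}\|=O(1/t)$.

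Let $\Pi_i(t)$ project onto the vectors that are supported on clique $i$ and orthogonal to $\operatorname{range}U_t$. It is rational and bounded, so it extends analytically to $t=0$. Suppose $\|\Pi_i(t)v\|\le1$ for all $i$. Then $v=U_t\theta_i+O(1)$ on clique $i$ for some $\theta_i$, and the overlaps give $\theta_i-\theta_1=O(1/t)$. Thus $v$ is within $O(1/t)$ of $\operatorname{range}U_t$.

The columns of all the $\Pi_i(t)$ therefore form a matrix of rank $N-Q$ whose nonzero singular values are at least a constant times $t$. Select $N-Q$ columns whose Gram determinant vanishes to the lowest order at $t=0$. By Cramer's rule, the others are combinations of these with bounded coefficients. The selected columns form an analytic matrix $C(t)$ with
$$C(t)^\top U_t=0,\qquad\sigma_{\min}(C(t))\ge ct.$$

Take a constant orthogonal matrix $\Omega$ whose last columns span $\ker C(0)$. Then $C(t)\Omega=Y(t)\Lambda_t$, with $Y$ analytic and $\Lambda_t=\operatorname{diag}(I,tI)$. The matrix $Y(0)$ has full column rank. Indeed, $Y(0)(a,b)=0$ implies $C(t)\Omega(ta,b)=O(t^2)$, which forces $b=0$ and then $a=0$. Also $Y(0)^\top U=0$.

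**Step 2: the weights.** Set $\alpha=\mu^{2/3}$, $\delta=\mu^{1/6}$ and
$$K=\eta\,C(\delta)C(\alpha)^\top=\eta\,Y(\delta)\Lambda_{\alpha\delta}Y(\alpha)^\top.$$
This matrix is local because each column of $C$ is supported on a fixed clique. Moreover $KU_\alpha=0$, and hence $K\mathbf 1=0$. With $r_{k\ell}=-(1-\mu)K_{k\ell}$, the impulse response of (10) is $h(j+1)=\mu(1-\mu)^j(I-\bar K)^j$.

Put $\Gamma=Y(\alpha)^\top Y(\delta)$, which tends to a positive definite matrix. Then $(I-K)^j=\Pi+Z_j$, where
$$\Pi=I-Y(\delta)\Gamma^{-1}Y(\alpha)^\top\to P,\qquad Z_j=Y(\delta)(I-\eta\Lambda_{\alpha\delta}\Gamma)^j\Gamma^{-1}Y(\alpha)^\top.$$
For a small fixed $\eta$, the map $\xi\mapsto(I-\eta\Lambda_{\alpha\delta}\Gamma)\xi$ decreases $\xi^\top\Lambda_{\alpha\delta}^{-1}\xi$ by at least $c'\|\xi\|^2$, with $c'>0$ independent of small $\mu$. Telescoping gives
$$\sum_j\|Z_j\|^2=O(1/(\alpha\delta))=o(1/\mu).$$

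**Step 3: performance.** By the Cauchy–Schwarz inequality, $\mu\sum_j(1-\mu)^j\|Z_j\|=o(1)$, which proves (3). In the same way,
$$\sum_j\|h(j)\|_F^2=\tfrac{\mu L}{2}\,(Q+o(1)).$$
The matrix $\sum_jh(j)$ is bounded and fixes $\bar U_\alpha$, so the squared bias is $O(\alpha^2)=o(\mu)$.

With $v(n)=w(n)-w^\star$, the fourth-moment assumption gives, for some constant $c''$,
$$E\|v(n)\|^2\le\|E\,v(n)\|^2+\sum_{j\le n}\|h(j)\|_F^2\,\big(\sigma^2+c''E\|v(n-j)\|^2\big).$$
Since $\sum_j\|h(j)\|_F^2=O(\mu)$, the sequence $E\|v(n)\|^2$ is bounded for small $\mu$. Taking upper limits gives $\zeta\le(1+o(1))\zeta_c$. ∎

*Proof of (b).* Write $h(j+1)=\mu(I-\bar F)^j$ with $F$ local, and put $\Sigma=\mu^2\sum_{j\ge0}(I-F)^j(I-F^\top)^j$. Assume that the supremum is finite. By (7), $\Sigma=O(\mu)$, so $I-F$ is stable. Since $w^\star$ can be scaled freely, the bias matrix $Z=U-\mu F^{-1}U$ is $o(\sqrt\mu)$.

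Multiply the identity $F\Sigma+\Sigma F^\top-F\Sigma F^\top=\mu^2I$ by $\Sigma^{-1}$ and take traces:
$$2\operatorname{tr}F=\mu^2\operatorname{tr}\Sigma^{-1}+\|\Sigma^{-1/2}F\Sigma^{1/2}\|_F^2 .$$
By the arithmetic–geometric mean inequality,
$$\|F\|\le\|\Sigma^{1/2}\|\,\|\Sigma^{-1/2}F\Sigma^{1/2}\|\,\|\Sigma^{-1/2}\|\le O(\mu^{-1/2})\operatorname{tr}F.$$
Because no two neighbors share a task,
$$\operatorname{tr}F=\operatorname{tr}(U^\top FU)=\mu N+\operatorname{tr}(U^\top FZ)=\mu N+o(\operatorname{tr}F).$$
Therefore
$$\operatorname{tr}\Sigma\ge \frac{N^2}{\operatorname{tr}\Sigma^{-1}}\ge\frac{\mu^2N^2}{2\operatorname{tr}F}=(1-o(1))\frac{\mu N}{2},$$
and (7) completes the proof. ∎

## 5. Examples

### 5.1 Comparison with relaying and subspace projection

The following is a version of the combination network of network coding. For $Q\ge2$, take a clique of $Q^2$ core nodes with arbitrary tasks. For each set of $Q$ core nodes, add $Q$ outer nodes, one per task, adjacent exactly to that set. This graph has $\kappa=Q$, so (4) serves it with one vector per node.

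Now embed each cluster in a connected set, as in [4], [5]. That set must meet every $Q$-subset of the core, so it omits at most $Q-1$ core nodes. Since $Q(Q-1)<Q^2$, some core node belongs to all the enlarged clusters and transmits $Q$ vectors.

Subspace-constrained diffusion [7] requires a block-local matrix $\mathcal A$ with $\mathcal A\bar U=\bar U$ and $\mathcal A^n\to\bar P$. Suppose a cluster consists of two nodes $\ell,\ell'$ at distance at least three. Then $\ell$ is the only member of this cluster in any neighborhood that contains $\ell$. The first condition forces $\mathcal A$ to fix every vector supported on $\ell$, which contradicts the second. That method is thus infeasible for some placement of two tasks on every graph of diameter at least three, whatever its connectivity.

### 5.2 Multi-target localization

To model the random target selection of [1], place the nodes on a large square toroidal grid. Link two nodes when both coordinates differ by at most $s$, so the degree is $\Delta=4s(s+1)$. Each node independently picks one of $Q$ targets uniformly at random, and unchosen targets are discarded. Assume uniform data.

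**Few targets.** A connected vertex-transitive graph of degree $\Delta$ has $\kappa\ge2(\Delta+1)/3$ [14, Theorem 3.4.2]. For $Q=\Delta/2$, recursion (4) therefore serves every outcome. On the other hand, the expected number of nodes with no neighbor of the same task is
$$N(1-2/\Delta)^\Delta\ge N(3/4)^8>N/10.$$
With eight neighbors and four targets, for instance, the weights of Theorem 4 give $\gamma>N/10$ on average. Recursion (4) brings $\gamma$ arbitrarily close to $4$. Theorem 5(a) applies for $Q\le\Delta/4$, using square cliques of side $s+1$.

**Many targets.** Pack the grid with $b\times b$ squares, where $b\ge s$. They cover all but a fraction $2b/\sqrt N$ of the nodes. Each square $X$ has $|\partial X|\le8sb$ and $E\,q(X)\ge b^2-b^4/(2Q)$. By (6), fast time-invariant strategies with $m$ messages satisfy
$$\frac{E\,\gamma}{N}\ge1-\frac{b^2}{Q}-\frac{16ms}{b}-\frac{4b}{\sqrt N},$$
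even if they are designed after the targets are chosen. For $Q\ge m^2\Delta$, take $b=\lceil(msQ)^{1/3}\rceil$ and let $N\to\infty$. The bound becomes
$$1-O\big((m^2\Delta/Q)^{1/3}\big).$$

With one message per node, the full centralized gain is thus available up to $2\Delta/3$ targets. Once $Q\gg\Delta$, no fast time-invariant strategy does appreciably better than non-cooperative LMS.

## 6. Conclusion and perspectives

For networks with at least $3Q$ nodes, vertex connectivity decides whether fast linear time-invariant strategies with one message per node can approach the centralized small-step MSD for every placement of $Q$ tasks. The limit is reached by giving the two steps of diffusion different weight matrices.

The weights are computed from the whole graph and placement and may be ill-conditioned. We have not bounded how small the step-size must be for a given network. The converse does not cover time-varying or nonlinear strategies. Quantitative step-size bounds, and an exact criterion for serving one given placement, remain open.
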